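# The time–connection tradeoff of autoassociative memories built from globally coupled phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillators that share a single line can act as a fully connected memory if their coupling is modulated in time. Existing single-line designs place the $N$ frequencies on a Golomb ruler, so one recognition lasts at least of order $N^2$ oscillations. We show that this restriction is unnecessary and determine the optimal tradeoff between time and connections. With $k$ shared lines and $k^2$ modulations, a robust memory for $M$ random patterns needs $MN/k^2+N/k$ oscillations, up to logarithmic factors. This holds for every $k$ dividing $N$, and for $M$ up to a constant fraction of $N$. The upper bound uses random frequencies and is proved for the full, unaveraged phase equations. The lower bound covers all frequencies and all band-limited modulations of polynomially bounded amplitude.

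## I. Introduction

An autoassociative memory restores a stored pattern from a damaged copy by letting a dynamical system relax [1]. Networks of phase oscillators can perform this task, with each pixel encoded in a phase $0$ or $\pi$ [2,3]. Wiring such a network directly takes of order $N^2$ programmable connections.

Hoppensteadt and Izhikevich [4] proposed to trade these connections for time. Oscillators of different frequencies feed one common line, or *bus*, and a modulation of the coupling at frequency $\Omega_i-\Omega_j$ connects oscillators $i$ and $j$. Hölzel and Krischer built such a device [5]. In the MONACO architecture of Heger and Krischer [6], two mirrored networks generate each other's modulation, and the stored patterns become isolated attractors of the averaged dynamics.

Two difficulties are common to these designs:

- Unintended connections are avoided by making all difference frequencies distinct. The frequencies then form a Golomb ruler, which occupies at least $N(N-1)/2$ slots. Resolving these slots in a band $[0,B]$ takes a time $T$ with $BT\gtrsim N^2$.
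- The analysis concerns the averaged equations, that is, the limit of vanishing coupling at fixed $N$. It gives neither an admissible coupling strength nor a recognition time.

More modulations reduce the number of slots. Kostorz et al. use $N$ modulations and of order $N^{\ln 3/\ln 2}$ slots [6,7]. For parametric oscillators, Onodera et al. use $N$ phase modulations with $N-1$ harmonics each [8]. Reference [6] closes by asking for the largest admissible coupling, for the effect of detuning and noise, and for a better time–connection tradeoff.

Here we determine this tradeoff up to logarithmic factors. Unintended resonances are allowed, and randomness makes them cancel. One bus then suffices for $BT=O(MN\log^4N)$, which is nearly linear in $N$ when few patterns are stored. We also prove that no design does substantially better. Recognition is meant in the sense of the loading rate: an arbitrarily small fixed fraction of pixels may remain wrong.

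Section II defines the architecture and states the tradeoff. Section III gives an averaging theorem that is uniform in $N$, and Sec. IV derives guaranteed recognition from it. Section V proves the lower bounds, and Sec. VI compares architectures. The proof of the averaging theorem is in the appendices.

## II. An architecture with several buses

Divide $N=kp$ oscillators into groups $G_1,\dots,G_k$ of size $p$, and let $g(i)$ be the group of oscillator $i$. The signals of each group are summed on a bus. The signal of bus $h$ is multiplied by a modulation $A_{gh}(t)$ and fed to group $g$. The phase equations are

$$
\mathrm d\vartheta_i=(\Omega_i+\Gamma_i)\,\mathrm dt+\mathrm dw_i,\qquad
\Gamma_i=\cos\vartheta_i\sum_{j=1}^N A_{g(i)g(j)}(t)\sin\vartheta_j. \tag{1}
$$

The continuous path $w$ describes imperfections. We call it a *drift bounded by $\gamma$* if $w$ is Lipschitz with $|\dot w_i|\le\gamma$ for all $i$. Detuning is a special case.

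Each oscillator has one input and one output. For $k=1$ there is a single global coupling, and for $k=N$ the network is fully wired.

Every oscillator also has a free-running mirror oscillator with phase $\Theta_i(t)=\Omega_it+\psi_i$. As in [6], pixels are read from phase differences:

$$
\varphi_i=\vartheta_i-\Theta_i,\qquad \text{output}_i=\operatorname{sgn}\cos\varphi_i,
$$

with $\operatorname{sgn}0=1$. For $k=1$ this is MONACO with the feedback onto the mirror removed. The corresponding externally modulated equations appear in the discussion section of [6].

A *device* consists of frequencies $\Omega_i\in[0,B]$, phases $\psi_i$, a readout time $T$, and a rule that assigns initial phases to each binary input. It is fixed before the patterns are known. A *program* consists of $k^2$ real functions $A_{gh}$ with spectrum in $[-B,B]$ and $|A_{gh}|\le N^{10}B$. The exponent 10 is immaterial.

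Given $\rho,\delta,\gamma$, a device *stores* a list $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ if some program has the following property. For every $m$, every input that differs from $\xi^m$ in at most $\rho N$ pixels, and every drift bounded by $\gamma/T$, the output at time $T$ differs from $\xi^m$ in at most $\delta N$ pixels.

**Theorem 1 (time–connection tradeoff).** *There is an absolute constant $\rho\in(0,1/2)$ such that for every $\delta\in(0,\rho)$ there are $\alpha,\gamma,c,C>0$ with the following property. Let $N$ be large, let $k$ divide $N$, and let $1\le M\le\alpha N$.*

*(a) Some device stores at least 99% of all lists of $M$ patterns and has*

$$
\boxed{\,BT\le C\Big(\frac{MN}{k^2}+\frac Nk\Big)\log^4N\,}
$$

*(b) Every device that stores at least half of all lists has*

$$
\boxed{\,BT+1\ge c\Big(\frac{MN}{k^2\log N}+\frac Nk\Big)\,}
$$

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. Constants $c,C$ may change from line to line. They never depend on $N$, $M$ or $k$.

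## III. Analysis of the dynamics

### A. Frequencies and modulations

We choose the unit of time so that the effective coupling strength is one. Let $q$ be a power of two. The $r$-th oscillator of each bus, $r=1,\dots,p$, receives a frequency drawn uniformly from the integers

$$
2q(p+r-1)+\{1,\dots,q\}. \tag{2}
$$

The phases $\psi_i$ are uniform on the circle, and all these choices are independent. Put $B=8pq$ and $\Lambda=\log(8Nq)$.

Let $J$ be any real symmetric matrix with zero diagonal. Set $\tilde J_{ab}=J_{ab}/2$ if $g(a)=g(b)$, and $\tilde J_{ab}=J_{ab}$ otherwise. We use the program

$$
A_{gh}(t)=4\sum_{a\in G_g}\sum_{b\in G_h}\tilde J_{ab}\sin\Theta_a\sin\Theta_b. \tag{3}
$$

It has period $2\pi$ and spectrum in $[-B,B]$. The dynamics we want it to produce is

$$
\dot\varphi_i=F_i(\varphi):=-\sin\varphi_i\sum_jJ_{ij}\cos\varphi_j. \tag{4}
$$

For Hebbian $J$, this is the averaged equation of [6] without its self-coupling term.

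### B. Averaging in the presence of resonances

Let $\mathcal D_\ell$ be the division of a period $[2\pi n,2\pi(n+1)]$ into $2^\ell$ equal closed intervals $I=[I^-,I^+]$. We call $w$ *admissible* in this period if

$$
\sum_{I\in\mathcal D_\ell}\sup_{t\in I}|w(t)-w(I^-)|^2\le N\quad\text{for all }\ell\ge0. \tag{5}
$$

For a drift bounded by $1/20$, the left side is at most $N/4$. Weak white noise is treated in Sec. IV D.

**Theorem 2 (averaging).** *There is an absolute constant $C_0$ with the following property. Let $\|J\|\le2$, and let $\sigma\ge1$ satisfy $\sum_{a\in G_g}\sum_bJ_{ab}^2\le\sigma^2$ for all $g$. Let $\beta,\eta\in(0,1)$ and*

$$
q\ge C_0\,\frac{\sigma^2\Lambda^4}{\beta\eta^2}. \tag{6}
$$

*With probability at least $1-\beta$ over $(\Omega_i,\psi_i)$,*

$$
\Big|\frac1N\sum_i\int_s^tu_i(\varphi_i)\big(\Gamma_i-F_i(\varphi)\big)\,\mathrm dt'\Big|\le\eta\,(1+t-s). \tag{7}
$$

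*This holds simultaneously for all $0\le s<t$, all $w$ admissible in the periods that meet $[s,t]$, all solutions of (1), and all $2\pi$-periodic functions $u_i$ with $|u_i|,|u_i'|\le1$.*

For $w=0$, constant signs $u_i=\pm1$ show that every trajectory solves the integral form of (4) with a small mean error per oscillator. On one bus, of order $N(1+\|J\|_F^2)\Lambda^4$ slots suffice. The cost of a coupling matrix is thus set by its Frobenius norm, however many nonzero entries it has.

### C. Intuitive explanation

The following count is not used in the proof. Take $k=1$ and a Hebbian matrix, whose entries have size $\sqrt M/N$. Each oscillator takes part in about $N^3/B$ unintended resonances $\Omega_i\pm\Omega_j\pm\Omega_a\pm\Omega_b=0$. With random phases they add up to $\sqrt{MN/B}$, which is small once $B\gg MN$. Similar cancellations underlie spread-spectrum communication and the spectral method for phase retrieval [9].

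The difficulty is that the phases $\varphi_i$ are not random. They may start in the worst configuration, they react to the unintended terms, and their instantaneous velocity is large. Appendix A therefore bounds the crosstalk for all frozen states at once. Appendix B passes from frozen to moving states.

## IV. Basins of attraction and guaranteed recognition

Let $\Xi$ be the $N\times M$ matrix whose columns are the patterns, and take

$$
J=\frac1N\,\Xi\Xi^{\mathsf T}-\frac MN\,\mathrm{Id}. \tag{8}
$$

All binary states are equilibria of (4). We therefore load an input $\xi^d$ slightly away from them, as $\varphi_i(0)=\arccos\big((1-\rho)\xi_i^d\big)$.

**Theorem 3 (recognition).** *There is an absolute constant $\rho\in(0,1/2)$ with the following property. Let $\delta,\beta\in(0,1)$ and $0\le D\le D_0$, where $D_0>0$ depends only on $\delta$. There are $T\ge1$ and $\alpha,\gamma,c,C>0$, depending only on $\delta,\beta,D$, such that the following holds.*

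*Draw $M\le\alpha N$ independent uniform patterns. Use (2), (3) and (8), where $q$ is the smallest power of two above $C(1+M/k)\log^4N$. With probability at least $1-\beta-o(1)$, for every $m$, every input within $\rho N$ pixels of $\xi^m$, and every drift bounded by $\gamma$:*

*(a) If $D=0$, the output at time $T$ has at most $\delta N$ errors.*

*(b) If $D>0$ and independent Brownian motions $\sqrt{2D}\,W_i$ are added to the drift, then with probability at least $1-e^{-cN}$ over the noise, the output has at most $\delta N$ errors at all times in $[T,e^{cN}]$.*

Theorem 1(a) follows from part (a) with $\beta=1/200$. By Fubini's theorem, some fixed choice of $(\Omega_i,\psi_i)$ works for 99% of all lists. Moreover $B=8Nq/k$ and $|A_{gh}|\le4p^2\le N^{10}B$.

### A. Crosstalk between patterns

We use estimates of the kind known for the Hopfield model [10]. For fixed small $\alpha$, with probability $1-o(1)$,

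$$
\Big\|\frac1N\Xi^{\mathsf T}\Xi-\mathrm{Id}\Big\|\le C\sqrt\alpha,\qquad
\frac1N|\Xi^{\mathsf T}v|\le C(\nu^{3/4}+\sqrt\alpha) \tag{9}
$$

for all $v\in[-1,1]^N$, where $\nu=\frac1N\sum_i|v_i|$ and $C$ is absolute. The first inequality is the standard singular value bound for matrices with independent subgaussian rows [11, Thm. 4.6.1].

For the second, there are at most $(2eN/j)^j$ vectors $v\in\{0,\pm1\}^N$ with $j$ nonzero entries. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere in $\mathbb R^M$ of size at most $5^M$. Except with probability $Ne^{-\alpha N}$, all these vectors, for all $j$, satisfy

$$
|\Xi^{\mathsf T}v|^2\le8j\big(j\log(2eN/j)+3\alpha N\big).
$$

A general $v$ is a convex combination of such vectors with $j=\lceil\nu N\rceil$. This gives (9).

For small $\alpha$, (9) implies $\|\Xi\Xi^{\mathsf T}/N\|\le2$. Hence $\|J\|\le2$ and $\sum_bJ_{ab}^2\le2M/N$. Theorem 2 applies with $\sigma^2=1+2M/k$ and any fixed $\eta$, once the constant in $q$ is large enough.

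Fix $\xi=\xi^m$ and write

$$
x_i=\xi_i\cos\varphi_i,\qquad d_i=1-x_i,\qquad \lambda=\frac1N\sum_id_i.
$$

At most $\lambda N$ output pixels are wrong. Let $\mu$ be the overlap vector $\Xi^{\mathsf T}\cos\varphi/N$ with its $m$-th entry set to zero. Equation (4) becomes

$$
\dot x_i=(1-x_i^2)h_i,\qquad h_i=1-\lambda-\frac MNx_i+c_i,\qquad c_i=\xi_i(\Xi\mu)_i.
$$

If $\lambda,\alpha\le1/4$, then $h_i\ge1/2+c_i$.

Since $\cos\varphi_i=\xi_i-\xi_id_i$, (9) gives $|\mu|\le C(\lambda^{3/4}+\sqrt\alpha)$. Using (9) again, every $v\in[0,2]^N$ with mean $\nu$ satisfies

$$
\frac1N\Big|\sum_iv_ic_i\Big|\le C(\nu\lambda)^{3/4}+C\sqrt\alpha. \tag{10}
$$

### B. A Lyapunov function

For $0<\zeta<1/2$ define

$$
U_i=\log\frac{2+\zeta}{1+x_i+\zeta},\qquad U=\frac1N\sum_iU_i,\qquad \chi_i=\frac{1+x_i}{1+x_i+\zeta}.
$$

This is a regularized form of the relative entropy used for replicator equations [12]. Convexity in $d_i$ gives

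$$
\lambda/3\le U\le\tfrac12\lambda\log(3/\zeta). \tag{11}
$$

Let $\mathcal L$ denote the derivative along (4), so that $\mathcal LU_i=-d_i\chi_ih_i$. Apply (10) with $v_i=d_i\chi_i$, for which $\nu\le\lambda$. There is an absolute $U_*\in(0,1/12]$ such that, whenever $U\le U_*$,

$$
\mathcal LU\le-\frac1{2N}\sum_id_i\chi_i+\frac\lambda{32}+C\sqrt\alpha. \tag{12}
$$

In the same region, (10) with $v_i=1-x_i^2$ and Young's inequality give

$$
\mathcal L\lambda\le-\frac\nu2+C(\nu\lambda)^{3/4}+C\sqrt\alpha\le C_1\lambda^3+C\sqrt\alpha. \tag{13}
$$

Fix $\rho$ so that $\rho\,(1+\log(2/\rho))\le U_*/2$. Initially a correct pixel has $U_i\le\rho$ and a wrong pixel has $U_i\le\log(2/\rho)$. Thus $U(0)\le U_*/2$ for every $\zeta$.

Now apply (7) with $u_i$ proportional to $\partial U_i/\partial\varphi_i$ or to $\partial d_i/\partial\varphi_i$. Along the full equations (1) with a drift, the increments of $U$ and $\lambda$ over $[s,t]$ differ from $\int_s^t\mathcal LU$ and $\int_s^t\mathcal L\lambda$ by at most

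$$
C_\zeta(\eta+\gamma)(1+t-s). \tag{14}
$$

### C. Recognition without noise

Put $U_{\max}=\log((2+\zeta)/\zeta)$. By convexity, $1-\chi_i=e^{U_i-U_{\max}}\le\zeta/2+U_i/U_{\max}$. So (12) yields

$$
\mathcal LU\le-\lambda/4+\zeta+1/\log(1/\zeta)+C\sqrt\alpha.
$$

Take $T=\max(3/\delta,27C_1)$. Choose first $\zeta$ and then $\alpha,\eta,\gamma$ sufficiently small. Then, for $s\le t\le T$ and as long as $U\le U_*$,

$$
U(t)+\frac14\int_0^t\lambda\le\frac34U_*,\qquad
\lambda(t)\le\lambda(s)+C_1\int_s^t\lambda^3+\frac1{2T}.
$$

By the first inequality, $U$ never reaches $U_*$ on $[0,T]$, and $\lambda(s)\le1/T$ for some $s\le T$. After that time, the second inequality gives $\lambda\le5/(2T)$ as long as $\lambda\le3/T$. By continuity, $\lambda(T)\le3/T\le\delta$. This proves (a).

### D. Retention under noise

Take $\zeta=8D$. Direct differentiation gives

$$
\zeta\,\partial_{\varphi_i}^2U_i=(1+\zeta)\chi_i(1-\chi_i)-(1-\chi_i)^2.
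$$

It follows that

$$
-\tfrac12d_i\chi_i+D\,\partial_{\varphi_i}^2U_i\le-\frac{d_i}{16}+\frac\zeta4. \tag{15}
$$

Indeed, for $x_i\ge0$ we have $\chi_i\ge1/2$ and $1-\chi_i\le\zeta$. For $x_i\le0$ we have $1\le d_i\le2$, and the left side is at most $-(1+\chi_i^2)/8$.

For the Brownian part of $w$, the left side of (5) is bounded by a sum of $N2^\ell$ independent copies of $4\pi D2^{-\ell}\sup_{[0,1]}W^2$. Its mean is at most $16\pi DN$. For $D\le10^{-3}$, Cramér's bound shows that it exceeds $N/4$ with probability at most $e^{-cN2^\ell}$. Noise plus drift is therefore admissible in a given period, except with probability $Ce^{-cN}$.

The martingale in Itô's formula for $U$ has quadratic variation at most $C_\zeta/N$ per period. It oscillates by more than $\eta$ in a period with probability at most $Ce^{-cN}$.

Take a union bound over exponentially many periods, decreasing $c$, and choose $\alpha,\eta,\gamma$ small. Then (11), (12), (14) and (15) give, up to time $e^{cN}$ and as long as $U\le U_*$,

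$$
U(t)-U(s)\le-b\int_s^tU+\zeta(1+t-s),\qquad b=\frac1{16\log(3/\zeta)}.
$$

Let $\bar U=2\zeta/b$, and choose $D_0$ so that $\bar U+\zeta\le\min(\delta/3,U_*/2)$. On any interval $[s,t]$ where $U\ge\bar U$, we get $U(t)\le U(s)+\zeta-\zeta(t-s)$. Hence $U$ never reaches $U_*$, is at most $\bar U$ at some time before $T=1+U_*/\zeta$, and stays below $\bar U+\zeta$ afterwards. Then $\lambda\le\delta$ by (11), which proves (b). ∎

## V. Lower bounds on the recognition time

We prove Theorem 1(b) for any fixed $0<\delta<\rho<1/2$ and $\gamma>0$, and all $M\le N$. Let $b_\rho$ and $b_\delta$ be the sizes of the Hamming balls of radius $\rho N$ and $\delta N$. For large $N$, $b_\delta/b_\rho\le e^{-c_0N}$ with $c_0>0$.

### A. Each bus must resolve its oscillators

Round every frequency down to a multiple of $\gamma/T$. This is a permitted drift. It divides the oscillators into $n\le k(BT/\gamma+1)$ classes with a common bus and a common frequency $\Omega'$.

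Within a class, all $z_i=e^{\mathrm i\vartheta_i}$ obey the same Riccati equation

$$
\dot z=\mathrm i\Omega'z+\tfrac{\mathrm i}2f(t)(1+z^2),
$$

where $f$ is the real input signal of the bus. Whatever $f$ is, the time-$T$ map of this equation is a Möbius map $z\mapsto(az+b)/(\bar bz+\bar a)$ with $|a|>|b|$ [13]. On the unit circle this is a positive multiple of $a^2z+2ab+b^2\bar z$. The output of oscillator $i$ is thus the sign of

$$
\operatorname{Re}\Big[e^{-\mathrm i\Theta_i(T)}\big(a^2z_i(0)+2ab+b^2\overline{z_i(0)}\big)\Big].
$$

For a fixed input, these are $N$ fixed linear forms in $d=6n$ real parameters. If $d>N$, the bound (16) below is immediate. Otherwise Sauer's lemma [14] shows that all programs together produce at most $(eN/d)^d$ outputs from this input.

At least half of all patterns occur in a stored list. Count the pairs of such a pattern and an input within distance $\rho N$ of it. This gives

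$$
\tfrac12\,2^Nb_\rho\le2^N(eN/d)^d\,b_\delta.
$$

Therefore $d\ge cN$, and so

$$
BT+1\ge cN/k. \tag{16}
$$

### B. The modulations must carry the patterns

We may assume $BT\le N^3$. Put $H=N^{10}B$ and $\varepsilon=\gamma/(NT)$, so that $H/\varepsilon\le N^{15}$ for large $N$.

Bernstein's inequality for band-limited functions gives $|A_{gh}^{(r)}|\le HB^r$. Take $r=\lceil e^2BT+16\log N\rceil$. On $[0,T]$, the Taylor polynomial of degree $r-1$ approximates $A_{gh}$ to within $H(eBT/r)^r\le\varepsilon/2$.

These polynomials lie in a ball of radius $H+\varepsilon$ in an $r$-dimensional normed space. That ball has an $\varepsilon/2$-net of size at most $N^{16r}$. Thus every program is entrywise within $\varepsilon$ of a member $A'$ of a fixed family of size at most $N^{16rk^2}$.

With $w=0$, each $A'$ defines a map $\Phi$ from inputs to outputs. Its trajectories are also trajectories of the original program, with a drift bounded by $N\varepsilon=\gamma/T$. So $\Phi$ maps the $\rho N$-ball around each stored pattern into the $\delta N$-ball around it.

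For a given $\Phi$, at most $2^Nb_\delta/b_\rho$ patterns have this property, by counting pairs as before. Hence

$$
\tfrac12\,2^{MN}\le N^{16rk^2}\big(2^Ne^{-c_0N}\big)^M,
$$

which gives

$$
BT+\log N\ge cy,\qquad y=\frac{MN}{k^2\log N}. \tag{17}
$$

If $cy\ge2\log N$, then $BT\ge cy/2$. Otherwise $y^2\le Cy\log N\le C(N/k)^2$, and (16) gives $BT+1\ge c'y$. Together with (16), this proves Theorem 1(b). ∎

## VI. Discussion

The table compares the numbers of modulations and frequency slots, omitting constants. In the last two rows, the number of slots is also a proved bound on $BT$ for the full phase equations.

| Architecture | Modulations | Slots | Dynamics analyzed |
|---|---|---|---|
| Golomb ruler [4–6] | 1 or 2 | $N^2$ | averaged |
| Kostorz et al. [7] | $N$ | $N^{1.58\ldots}$ | averaged |
| Onodera et al. [8], general couplings | $N$ | $N$ | leading Floquet order |
| This work, $k=1$ | 1 | $MN\log^4N$ | full |
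| This work, $k=\sqrt N$ | $N$ | $(M+\sqrt N)\log^4N$ | full |

Up to logarithms, the quadratic cost of a Golomb ruler is needed only when the memory is loaded with of order $N$ patterns. In physical units, the effective coupling strength on one bus can be as large as $cB/(MN\log^4N)$. No program recognizes at a rate above $CB\log N/(MN)$.

The two terms of the tradeoff describe different bottlenecks. For $k\le M$, the limit is the rate at which the modulations can deliver the $MN$ stored bits. For $k\ge M$, it is the time a bus needs to address its $N/k$ oscillators.

The connections counted here are the programmable couplings inside the feedback loop. The modulations can be played from stored waveforms or generated from the mirror. For $k=1$,

$$
A(t)=\frac2N\sum_m\Big(\sum_a\xi_a^m\sin\Theta_a\Big)^2-\frac{2M}N\sum_a\sin^2\Theta_a,
$$

which takes $O(MN)$ feed-forward connections, as in [6].

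One motive for the mutual feedback in [6] was that coupling shifts the frequencies of the driven oscillators. Theorem 2 includes these shifts, since it concerns exact solutions of (1). It does not cover MONACO with feedback in both directions. There the modulation depends on the state and becomes large when the mirror signals add up in phase.

## VII. Summary and Outlook

A memory with $k$ buses recognizes one of $M$ random patterns in $MN/k^2+N/k$ oscillations, up to logarithmic factors, and this is optimal. Random frequencies achieve the bound. The resulting memory tolerates a constant fraction of arbitrary input errors and a detuning proportional to the coupling strength. Under weak noise of fixed strength it keeps its output for a time exponential in $N$.

The constants are not optimized, so the results describe scaling rather than a device of a particular size. The correct power of the logarithm remains open. So do recognition with no wrong pixel at the same speed, and the case of mutual feedback started from random phases.

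## Appendix A: Crosstalk for frozen states

### 1. Notation

Put $s_i=\sin\Theta_i$, $\mathbf v_i=(\cos\Theta_i,\sin\Theta_i)^{\mathsf T}$ and $\mathbf n=(0,1)^{\mathsf T}$. Define $V(t):(\mathbb R^2)^N\to\mathbb R^k$ and $\Pi:\mathbb R^N\to(\mathbb R^2)^N$ by

$$
(Vx)_g=\sum_{i\in G_g}\mathbf v_i\cdot x_i,\qquad(\Pi z)_i=z_i\mathbf n.
$$

Then $\|V\|^2=p$. With $P=V\Pi$, Eq. (3) reads $A=4P\tilde JP^{\mathsf T}$. Define the symmetric matrices

$$
\mathcal C(t)=V^{\mathsf T}AV,\qquad\bar{\mathcal C}=\Pi J\Pi^{\mathsf T},\qquad X_I=\int_I(\mathcal C-\bar{\mathcal C})\,\mathrm dt,
$$

and the norm $\|X\|_*=\max\{|Xy|:\|y\|_\infty\le1\}$. Let $2^{\ell_0}=q$. By periodicity, we consider only $I\subset[0,2\pi]$.

**Lemma 1.** *With probability at least $1-\beta$,*

$$
\sup_t\|A(t)\|\le\kappa\sqrt q,\qquad\sum_{\ell\le\ell_0}\sum_{I\in\mathcal D_\ell}\|X_I\|_*^2\le\kappa^2N\Lambda, \tag{A1}
$$

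*where $\kappa=C\sigma\Lambda/\sqrt{\beta q}\ge q^{-1/2}$.*

We use two properties of the frequencies. First, the numbers $\pm\Omega_i$ on one bus are $q$-separated. For $q$-separated $\omega_r$, the Montgomery–Vaughan inequality [15] states that $\int_I|\sum_r c_re^{\mathrm i\omega_rt}|^2$ differs from $|I|\sum_r|c_r|^2$ by at most $(2\pi/q)\sum_r|c_r|^2$. Hence

$$
\Big\|\int_IV^{\mathsf T}V\,\mathrm dt-\frac{|I|}2\,\mathrm{Id}\Big\|\le\frac\pi q. \tag{A2}
$$

Second, the ranges (2) on one bus are disjoint. For a deterministic function $f$ and $n=1,2,3$, Parseval's identity gives

$$
\sum_{j\in G_g}\mathbb E\Big|\int_Ife^{\mathrm in\Theta_j}\,\mathrm dt\Big|^2\le\frac{2\pi}q\int_I|f|^2\,\mathrm dt. \tag{A3}
$$

### 2. Amplitude of the modulations

For a fixed set $S$ of oscillators, let $P^S$ be $P$ with the columns in $S$ set to zero. Put $A^S=4P^S\tilde J(P^S)^{\mathsf T}$ and $a_S=\sup_t(\|A^S\|+\|P^SJ\|)$. We claim that

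$$
\mathbb E\,a_S^2\le C\sigma^2\Lambda^2. \tag{A4}
$$

Fix $t$. The $s_a$ are then independent, symmetric and bounded by one. For matrices $Q_a$ with at most $N$ rows and columns, the noncommutative Khintchine inequality [16] gives

$$
\Big(\mathbb E\Big\|\sum_as_aQ_a\Big\|^\Lambda\Big)^{1/\Lambda}\le C\sqrt\Lambda\,\max\Big(\Big\|\sum_aQ_aQ_a^{\mathsf T}\Big\|,\Big\|\sum_aQ_a^{\mathsf T}Q_a\Big\|\Big)^{1/2}.
$$

For $P^SJ=\sum_{a\notin S}s_a\hat e_{g(a)}J_{a\cdot}$, the two norms on the right are at most $\sigma^2$ and $\|J\|^2$. Thus $\|P^SJ\|$ has $L^\Lambda$ norm at most $C\sigma\sqrt\Lambda$. The same holds with $\tilde J$, since $\|\tilde J\|\le3$.

As $\tilde J$ has zero diagonal, decoupling [17] lets us replace the second factor $P^S$ in $A^S$ by an independent copy, at the cost of a constant in $L^\Lambda$. Apply the Khintchine inequality to this copy. The square roots of the two variance terms are bounded by a constant times

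$$
\|P^S\tilde J\|\qquad\text{and}\qquad\max_h\|P^S\tilde J_{\cdot\,G_h}\|_F.
$$

By the Khintchine inequality in Hilbert space, each Frobenius norm has $L^\Lambda$ norm at most $C\sigma\sqrt\Lambda$. The maximum over $h$ costs a factor $k^{1/\Lambda}\le e$. So $\|A^S\|$ has $L^\Lambda$ norm at most $C\sigma\Lambda$.

Both $A^S$ and $P^SJ$ are trigonometric polynomials of degree at most $8pq$. By Bernstein's inequality, the supremum of each norm is at most twice its maximum over $Cpq$ equally spaced times. Since $(Cpq)^{1/\Lambda}$ is bounded, (A4) follows.

### 3. Matrices with independent columns

Let $Z$ have independent columns $Z_1,\dots,Z_N\in\mathbb R^{2N}$, with $\sum_j\mathbb E\langle x,Z_j\rangle^2\le b^2|x|^2$ for all $x$. Then

$$
\mathbb E\|Z\|_*^2\le CNb^2. \tag{A5}
$$

To see this, write $\|Z\|_*=\sup_{|x|\le1}\sum_j|\langle x,Z_j\rangle|$. For each $x$, the mean of the sum is at most $\sqrt N\,b$. By symmetrization and contraction [18, Lemma 6.3 and Thm. 4.12], the supremum of the centered sum has $L^2$ norm at most

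$$
4\Big(\mathbb E\Big|\sum_j\varepsilon_jZ_j\Big|^2\Big)^{1/2}=4\Big(\sum_j\mathbb E|Z_j|^2\Big)^{1/2}\le4\sqrt{2N}\,b,
$$

where the $\varepsilon_j$ are independent signs. This proves (A5). Related estimates for independent entries appear in [19].

### 4. Proof of Lemma 1

Let $A^{(j)}$ be $A$ without the terms that contain $s_j$. By the definition of $\tilde J$,

$$
A_{g\,g(j)}=A^{(j)}_{g\,g(j)}+4s_j(PJ)_{gj}.
$$

Also $2s_j\mathbf v_j=\mathbf n+\tilde{\mathbf v}_j$, where $\tilde{\mathbf v}_j=(\sin2\Theta_j,-\cos2\Theta_j)^{\mathsf T}$. It follows that

$$
\mathcal C=2V^{\mathsf T}V\bar{\mathcal C}+Y,\qquad
Y_{ij}=A^{(j)}_{g(i)g(j)}\,\mathbf v_i\mathbf v_j^{\mathsf T}+2(PJ)_{g(i)j}\,\mathbf v_i\tilde{\mathbf v}_j^{\mathsf T},
$$

where the $Y_{ij}$ are $2\times2$ blocks. By (A2), the first term integrates to $|I|\bar{\mathcal C}$, up to an error of $\|\cdot\|_*$-norm at most $C\sqrt N/q$. It remains to bound $\int_IY$.

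*Off-diagonal blocks.* For $i\ne j$, expand $A^{(j)}$ and $PJ$ into their summands. Each resulting term of $Y_{ij}$ involves $j$ and $d\in\{1,2,3\}$ distinct indices other than $j$.

Let $Y^S$ keep those terms for which $j\in S$ and all the other indices lie outside $S$. If $S$ contains each index independently with probability $\tau$, a term is kept with probability $\tau(1-\tau)^d$. A Vandermonde system provides constants $c_1,c_2,c_3$ with

$$
\sum_{r=1}^3c_r\,\frac r4\Big(1-\frac r4\Big)^d=1\qquad(d=1,2,3).
$$

The off-diagonal part of $Y$ is therefore a fixed linear combination of three averages of $Y^S$. It suffices to treat one fixed $S$.

Condition on the variables $(\Omega_i,\psi_i)$ with $i\notin S$. The block columns $j\in S$ of $\int_IY^S$ are then independent. Given $x$, put $f=V(1_{S^c}x)$, which is now deterministic. We have

$$
x^{\mathsf T}\!\int_IY^S_{\cdot j}\,\mathrm dt=\int_I\Big[(A^Sf)_{g(j)}\,\mathbf v_j^{\mathsf T}+2\big((P^SJ)^{\mathsf T}f\big)_j\,\tilde{\mathbf v}_j^{\mathsf T}\Big]\mathrm dt.
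$$

Apply (A3) to the first term bus by bus, and to the second term for each $j$ separately. With (A2), this gives the conditional bound

$$
\sum_{j\in S}\mathbb E\Big|x^{\mathsf T}\!\int_IY^S_{\cdot j}\Big|^2\le\frac{Ca_S^2}q\int_I|f|^2\le\frac{Ca_S^2}q\Big(|I|+\frac1q\Big)|x|^2.
$$

Use (A5) separately for the first and the second columns of the blocks, and then use (A4). We obtain

$$
\mathbb E\Big\|\int_IY^S\Big\|_*^2\le\frac{CN\sigma^2\Lambda^2}q\Big(|I|+\frac1q\Big). \tag{A6}
$$

*Diagonal blocks.* Their contribution to $\|\cdot\|_*^2$ is at most $2\sum_j\|\int_IY_{jj}\|_F^2$. Put $g=g(j)$. The block $Y_{jj}$ is $\frac12A^{(j)}_{gg}\mathrm{Id}$ plus harmonics $e^{\pm\mathrm in\Theta_j}$ with $1\le n\le3$, multiplied by $A_{gg}^{(j)}$ or $(PJ)_{gj}$.

These multipliers are independent of $(\Omega_j,\psi_j)$ and have second moment at most $C\sigma^2$. By (A3), the integrals of the harmonic terms have second moment at most $C\sigma^2|I|/q$.

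In $\int_IA^{(j)}_{gg}$, terms that belong to different unordered pairs $\{a,b\}$ are orthogonal, because of the random phases. Each satisfies $|\int_Is_as_b|\le2/q$. The second moment is thus at most $C\sigma^2/q^2$.

Altogether, $\mathbb E\|X_I\|_*^2$ obeys the bound in (A6). For $\ell\le\ell_0$ we have $\sum_{I\in\mathcal D_\ell}(|I|+1/q)\le2\pi+1$, and there are at most $C\Lambda$ such levels. Markov's inequality, together with (A4) for $S=\emptyset$, gives (A1). ∎

## Appendix B: Averaging along trajectories

We deduce Theorem 2 from (A1) and (A2) by a deterministic argument. It combines Rademacher–Menshov chaining with the dyadic sewing and energy estimates of rough path theory [20]. By (6), $\kappa\Lambda\le C\eta/\sqrt{C_0}$, so we may assume that $\kappa\Lambda$ is below any given absolute constant.

### 1. Controlled paths

Fix a solution and one period. The path $\tilde\varphi=\varphi-w$ is differentiable, with derivative $\Gamma$. Define

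$$
\operatorname{dist}(s,t)=|e^{\mathrm i\tilde\varphi(t)}-e^{\mathrm i\tilde\varphi(s)}|+|w(t)-w(s)|,
$$

where the exponential acts on each component. Call a path $x(t)\in(\mathbb R^2)^N$ *controlled* if $|x_i|\le1$ for all $i$ and $|x(t)-x(s)|\le3\operatorname{dist}(s,t)$.

For weights $u_i(t)$, put

$$
y_i=(\sin\varphi_i,\cos\varphi_i),\qquad x_i=u_i\,(\cos\varphi_i,-\sin\varphi_i).
$$

The addition formulas give

$$
\sum_iu_i\Gamma_i=\langle x,\mathcal Cy\rangle,\qquad\sum_iu_iF_i=\langle x,\bar{\mathcal C}y\rangle. \tag{B1}
$$

The path $y$ is controlled. So is $x$, both for the weights $u_i(\varphi_i)$ of Theorem 2 and for the weights $\sin(\tilde\varphi_i(t)-\tilde\varphi_i(t_0))$ with fixed $t_0$.

Let $L=\lceil\log_2(pq)\rceil$, so that $\ell_0\le L\le C\Lambda$. For a dyadic interval of level below $L$, set $\Delta_I=\operatorname{dist}(I^-,I^+)$. At level $L$, set $\Delta_I=\sup_{t\in I}\operatorname{dist}(I^-,t)$. Define

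$$
R(I)^2=\Lambda\sum_{I'\subseteq I}\Delta_{I'}^2,
$$

where the sum runs over dyadic intervals of level at most $L$. Let $R$ be the value for the whole period, and put $K^2=N+R^2/q$. Both are finite. We will show that $R\le C\Lambda\sqrt N$.

### 2. Short intervals

Let $I$ have level $\ell\in[\ell_0,L]$, and let $x$ be controlled. Expand $x(t)-x(I^-)$ along the chain of dyadic intervals that contain $t$.

Each level in $(\ell,L]$ contributes a step function. It vanishes on left children, and on a right child it equals the increment of $x$ across the left sibling. There is also a remainder within the interval of level $L$.

Apply (A2) to each constant piece. For the remainder, use $\|V\|^2=p$ and the fact that intervals of level $L$ have length at most $2\pi/(pq)$. The Cauchy–Schwarz inequality over the levels gives

$$
\int_I|V(x-x(I^-))|^2\le\frac Cq\,R(I)^2,\qquad\sup_I|x-x(I^-)|\le CR(I). \tag{B2}
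$$

In particular, for $I\in\mathcal D_{\ell_0}$ and for the whole period,

$$
\int_I|Vx|^2\le\frac Cq\big(N+R(I)^2\big),\qquad\int|Vx|^2\le CK^2. \tag{B3}
$$

### 3. Long intervals

Put $\mathcal E(I)=\int_I\langle x,(\mathcal C-\bar{\mathcal C})y\rangle\,\mathrm dt$, and let $\mathcal F(I)=\langle x(I^-),X_Iy(I^-)\rangle$ be its frozen version. We claim that every family of nonoverlapping dyadic intervals of level at most $\ell_0$ satisfies

$$
\sum_I|\mathcal E(I)-\mathcal F(I)|\le C\kappa RK. \tag{B4}
$$

The controlled path $x$ may be chosen separately for each member of the family.

First let $I'$ have level $\ell_0$. We freeze $x$ and then $y$ at its left endpoint. By (B2), (B3) and $\|A\|\le\kappa\sqrt q$,

$$
|\mathcal E(I')-\mathcal F(I')|\le C\kappa\,R(I')\sqrt{\big(N+R(I')^2\big)/q}.
$$

The contribution of $\bar{\mathcal C}$ is at most $CR(I')\sqrt N/q$, and it is absorbed because $\kappa\ge q^{-1/2}$. By Cauchy–Schwarz, these bounds sum to at most $C\kappa RK$.

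Next let an interval $I'$ of level below $\ell_0$ have left child $I_1$ and right child $I_2$. Since $X_{I'}=X_{I_1}+X_{I_2}$ and $X_{I_2}$ is symmetric,

$$
|\mathcal F(I_1)+\mathcal F(I_2)-\mathcal F(I')|\le6\,\Delta_{I_1}\|X_{I_2}\|_*.
$$

By (A1) and Cauchy–Schwarz, the sum over all such $I'$ is at most $6\kappa R\sqrt N$. Telescoping from level $\ell_0$ up to each member of the family proves (B4).

### 4. Closing the estimate

For a dyadic interval $I$, use the weights $u_i=\sin(\tilde\varphi_i(t)-\tilde\varphi_i(I^-))$. Then $x(I^-)=0$, and (B1) gives

$$
\tfrac12\,|e^{\mathrm i\tilde\varphi(t)}-e^{\mathrm i\tilde\varphi(I^-)}|^2=\int_{I^-}^t\langle x,\mathcal Cy\rangle\,\mathrm dt'. \tag{B5}
$$

We sum (B5) over $I\in\mathcal D_\ell$.

- For $\ell\ge\ell_0$, the right side is at most $\kappa\sqrt q\,\|Vx\|_{L^2(I)}\|Vy\|_{L^2(I)}$, uniformly in $t\in I$. By (B2) and (B3), the sum is at most $C\kappa RK$.
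- For $\ell<\ell_0$, take $t=I^+$. The right side is at most $2N|I|+|\mathcal E(I)|$, and $\mathcal F(I)=0$. By (B4), the sum is at most $CN+C\kappa RK$.

Add the contribution (5) of $w$ and sum over the levels. Since $K\le\sqrt N+\kappa R$,

$$
R^2\le C\Lambda^2\big(N+\kappa R\sqrt N+\kappa^2R^2\big).
$$

As $\kappa\Lambda$ is small, this implies $R\le C\Lambda\sqrt N$ and $K\le C\sqrt N$.

Finally, take the weights of Theorem 2 and an interval $[s,t]$ inside the period. It splits into dyadic intervals of level at most $\ell_0$, at most two of each level, and at most two end pieces. Each end piece lies inside an interval of level $\ell_0$.

By (A1) and Cauchy–Schwarz, the dyadic intervals satisfy

$$
\sum_I|\mathcal F(I)|\le\sqrt N\sum_I\|X_I\|_*\le C\kappa\Lambda N.
$$

By (B4), replacing $\mathcal F$ by $\mathcal E$ costs at most $C\kappa\Lambda N$. By (B3), each end piece contributes at most

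$$
C\kappa\,\frac{N+R^2}{\sqrt q}+\frac{CN}q\le C\kappa^2\Lambda^2N.
$$

Thus $|\mathcal E([s,t])|\le C\kappa\Lambda N\le\eta N/2$ if $C_0$ is large enough. A general interval meets at most $2+(t-s)$ periods. Together with (B1), this proves (7). ∎
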